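# Distribution-free overparameterized meta-learning with a near-optimal number of tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear meta-learner sees $T$ regression tasks in $\mathbb R^d$ with $m$ samples each, and must then solve a new task from $n$ samples. Sun et al. (2021) bounded its end-to-end excess risk asymptotically, for standard Gaussian features. We give a finite-sample guarantee for arbitrary unknown feature and task distributions, with a tail condition on the labels only. Our algorithm runs in polynomial time, works with two samples per task, and competes with the best linear representation of any width. For noise variance $\sigma^2$ and task covariance of rank at most $r$, possibly $r=d$, the number of tasks needed for excess risk $\epsilon$ is

$$\tilde\Theta\Big(\frac{dn}{m^2\sigma^4\epsilon}\min\Big\{r,\frac n\epsilon\Big\}\Big)$$

in the regime $2\le m\le cn$, $r\ge 3n$, $m/n^2\le\epsilon\le c$. The lower bound applies to all learners. With one sample per task, no number of tasks suffices.

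## 1. Introduction

Few-shot learning succeeds when earlier tasks reveal which directions of feature space matter. If the tasks lie in a subspace of small dimension, it is enough to find that subspace. In the *overparameterized* regime the tasks span more directions than the new task has samples, and the learner must also decide how to weight these directions.

Sun et al. (2021) studied this problem for linear regression. They estimate the task covariance by a method of moments, convert the estimate to a shaping matrix $\Lambda$, and fit the new task on the features $\Lambda x$. Their end-to-end result, Theorem 4, compares the resulting risk with that of the best $\Lambda$. It assumes $x\sim\mathcal N(0,I)$ and that the true and estimated task covariances share eigenvectors. It also evaluates risk by a limiting formula that relies on Gaussian features. Sparse, clustered and heavy-tailed features are outside its scope, which raises two questions.

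**Q1:** Can the best representation be matched with no assumption on the feature distribution?

**Q2:** How many tasks does this take?

**Contributions:** We answer Q1 affirmatively, and answer Q2 up to logarithms in the regime stated in the abstract.

• **Representation learning:** We learn a shaping matrix together with an input-dependent noise level, which absorbs the part of the signal that is too weak to estimate. The fit is accurate *relative to this noise level* (Theorem 1).

• **Few-shot learning:** Relative accuracy controls the excess risk quadratically, for every feature distribution (Theorem 2). This gives the end-to-end bound (Theorem 3). A lower bound (Theorem 4) matches it jointly in $d,r,m,n,\sigma$ and $\epsilon$.

**Notation:** Our $T,m,n$ and $N=Tm$ are the $n_{\rm task},n_{\rm spt},n_{\rm fs},n_{\rm tot}$ of Sun et al. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|,\|\cdot\|_F,\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. Integrals are against the feature law $\mu$, and $\|\cdot\|_2$ is the norm of $L^2(\mu)$ or $L^2(\mu\otimes\mu)$. The letters $c,C$ denote positive absolute constants. The symbols $\lesssim,\tilde O,\tilde\Theta$ hide a fixed power of $\log(2ndN/\sigma)$.

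### 1.1. Prior Art

Subspace recovery was analyzed by Kong et al. (2020), Tripuraneni et al. (2021) and Du et al. (2021). Sharp rates are due to Niu et al. (2024), Cai et al. (2026) and Yang & Wu (2026). These results concern an exactly low-rank signal under Gaussian or well-conditioned designs. Recovering the subspace does not determine the best predictor when its dimension exceeds $n$.

For general task covariances, Wu & Xu (2020) identify the optimal ridge penalty, and Konobeev et al. (2021) give matching transfer bounds when the covariance is known. After Sun et al., the work closest to ours is Jin et al. (2024). They prove asymptotic optimality of a learned penalty when the features are linear images of i.i.d. coordinates. Without sparsity, their estimator needs $T/d^2\to\infty$ and a fraction of tasks with $m>d$. The conference version of Sun et al. allows a well-conditioned feature covariance, and its risk analysis is also asymptotic. Maurer (2009) and Denevi et al. (2018) allow arbitrary bounded data, even without a linear model, but their bounds contain a term that does not vanish as $T\to\infty$.

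We use several known ideas:

- Products of two within-task averages appear in Kong et al. (2020) and Niu et al. (2024).
- The analysis of the trace penalty follows Koltchinskii et al. (2011).
- Estimating leverage from an independent sample follows Cohen et al. (2015). Our reweighting resembles the Lewis-weight iteration of Cohen & Peng (2015).
- Treating the diagonal of a covariance kernel separately, and plugging the estimate into the best linear predictor, is standard for sparse functional data (Yao et al., 2005). The projection view of the resulting error is standard in kriging (Stein, 1999).
- Replacing a residual covariance by its diagonal is the device of Snelson & Ghahramani (2006). It is related to the implicit ridge of Bartlett et al. (2020).

## 2. Problem Setup

**Definition 1 (Tasks and features).** A task is a random vector $\beta\in\mathbb R^d$ with finite second moment matrix $\Sigma_\beta$. Its samples are pairs $(x,y)$ with $y=x^\top\beta+\xi$ and $x\sim\mu$. The noise $\xi$ has mean zero and variance $\sigma^2\in(0,1]$. Tasks, features and noises are independent draws from their respective laws. We assume

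$$\mathbb E\exp(|x^\top\beta|+|\xi|)\le3. \tag{2.1}$$

The learner knows $\sigma$ but none of the three laws.

Condition (2.1) fixes the unit in which labels are measured. The Gaussian model of Sun et al. satisfies it, for any pair of covariances, once the labels are divided by a constant multiple of their standard deviation. We write $K(x,x')=x^\top\Sigma_\beta x'$.

**Definition 2 (Few-shot risk).** The learner receives $T$ tasks with $m$ samples each, and $n$ samples of a new task. Its risk is $\mathbb E(\hat y-y_0)^2$ on a further sample $(x_0,y_0)$ of the new task. Let $\mathrm{risk}^*$ be the least risk among predictors $\hat y=\sum_{i\le n}w_iy_i$ whose weights are arbitrary functions of $x_0,\dots,x_n$ and of the true model.

This benchmark is at most the risk of minimum-norm interpolation or ridge regression on any fixed representation, including the optimal $\Lambda^*$ of Sun et al. It is the Bayes risk when $\beta$ and $\xi$ are centered Gaussian.

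**Definition 3 (Weighted representation).** A weighted representation consists of $\Lambda\in\mathbb R^{d\times d}$, a function $\omega>0$, and a set $\mathcal A\subseteq\mathbb R^d$ on which $|\Lambda x|^2+\omega(x)\le6$. It predicts $\hat y=\mathbf 1_{\mathcal A}(x_0)\,\hat\alpha^\top\Lambda x_0$, where

$$\hat\alpha=\arg\min_\alpha\sum_{i\le n:\,x_i\in\mathcal A}\frac{(y_i-\alpha^\top\Lambda x_i)^2}{\omega(x_i)}+|\alpha|^2. \tag{2.2}$$

Put $D(x,x')=K(x,x')-\langle\Lambda x,\Lambda x'\rangle$ and $D_0(x)=D(x,x)+\sigma^2-\omega(x)$. The *relative error* of the representation is

$$\mathrm{err}=n\iint_{\mathcal A^2}\frac{D(x,x')^2}{\omega(x)\omega(x')}+\int_{\mathcal A}\frac{D_0^2}{\omega^2}+\int_{\mathcal A^c}\big(1+K(x,x)\big). \tag{2.3}$$

## 3. Main Results

Let $d_0\le d$ be the dimension of the span of the support of $\mu$. If $\Sigma_X=\mathbb Exx^\top$ exists and $\gamma>0$, let $d_\gamma=\operatorname{tr}\Sigma_X(\Sigma_X+\gamma I)^{-1}$. The algorithm has parameters

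$$\gamma\ge0,\qquad k\ge\max\{1,d_\gamma\},\qquad p\ge k/N.$$

The choice $\gamma=0$, $k=d$ is always allowed. The parameter $p$ controls the fraction of inputs discarded for high leverage.

Let $m\ge2$, and make $m$ even by dropping a sample if necessary. For large absolute constants $C_0,C_1$, set $L=\lceil C_0\log(2ndN/\sigma)\rceil$, $T_0=\lfloor T/(3L)\rfloor$, $N_0=mT_0$ and

$$\delta=C_1L^3\left[\sqrt{\frac k{N_0}}\Big(\frac1{\sqrt m}+\frac1{n\sqrt p}\Big)+\frac k{N_0}\right].$$

The algorithm first divides all labels and $\sigma$ by $L$, and multiplies its final prediction by $L$. This affects our bounds only by powers of $L$. In Algorithm 1, Theorem 1 and Appendix A, all symbols refer to the rescaled model. For singular matrices we use pseudoinverses, and set $v^\top H^{-1}v=\infty$ when $v\notin\operatorname{range}H$.

**Algorithm 1 (Reweighted meta-learning).** If $T_0=0$ or $Ln\delta>\sigma^2$, return $\mathcal A=\emptyset$. Otherwise set $P_0=0$, $\omega_0\equiv1$ and $\mathcal A_0=\mathbb R^d$. For $j=1,\dots,L$, take three fresh groups of $T_0$ tasks and perform the following steps.

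1. *Reweight.* Put $h=h_j=\sigma\mathbf 1_{\mathcal A_{j-1}}/\sqrt{\omega_{j-1}}$, $\tilde x=h(x)x$ and $\tilde y=h(x)\operatorname{clip}_{[-1,1]}(y)$.

2. *Whiten.* For $i=1,2$, let $H_i$ be $\gamma I$ plus the average of $\tilde x\tilde x^\top$ over group $i$. Put $H=(H_1+H_2)/2$ and
$$\mathcal G=\{x:\tilde x^\top H_1^{-1}\tilde x\le N_0/L\},\quad z=\mathbf 1_{\mathcal G}(x)H^{-1/2}\tilde x,\quad\mathcal G'=\{x\in\mathcal G:|z|^2\le k/p\}.$$

3. *Form moments.* From the tasks $t$ of group 3, compute
$$\hat M=\frac4{T_0m^2}\sum_t\sum_{i\le m/2<l}\tilde y_{ti}\tilde y_{tl}\,z_{ti}z_{tl}^\top\,\mathbf 1\{|z_{ti}|^2|z_{tl}|^2\le mkN_0\}.$$

4. *Fit.* Put $\psi(a,b)=(a-b)^2-(a-2)_+^2$ and $Y=\tilde y^2-\sigma^2h(x)^2$. Using group 3 again, solve
$$\hat S\in\arg\min_{S\succeq0}\ \|S-\hat M\|_F^2+\frac1{nN_0}\sum_{t,i:\,x_{ti}\in\mathcal G'}\psi(z_{ti}^\top Sz_{ti},Y_{ti})+3\delta\operatorname{tr}S. \tag{3.1}$$

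5. *Split and average.* Obtain $S^-$ by capping the eigenvalues of $\hat S$ at $L\delta$, and put $S^+=\hat S-S^-$. Set $\mathcal A_j=\mathcal A_{j-1}\cap\mathcal G'$ and
$$P_j=\tfrac12\big(P_{j-1}+H^{-1/2}S^+H^{-1/2}\big),$$
$$\omega_j(x)=\tfrac12\big(\omega_{j-1}(x)+\sigma^2+x^\top H^{-1/2}S^-H^{-1/2}x\big).$$

Return $\Lambda=P_L^{1/2}$, $\omega=\omega_L$ and $\mathcal A=\{x\in\mathcal A_L:|\Lambda x|^2+\omega(x)\le6\}$. Predict by (2.2).

Program (3.1) is convex, and the proofs tolerate an additive error $\delta^2$ in its objective. The algorithm therefore uses polynomially many arithmetic operations.

### 3.1. Representation learning

Let $r\ge\max\{n,\operatorname{rank}\Sigma_\beta\}$. The algorithm does not need to know $r$. Define

$$\delta_p=\sqrt{\frac kN}\Big(\frac1{\sqrt m}+\frac1{n\sqrt p}\Big),$$

$$\mathcal B=\min\Big\{\frac{n\delta_p}{\sigma^2},\frac{nr\delta_p^2}{\sigma^4}\Big\}+\frac n{\sigma^4}\Big(\frac kN+\frac1T+\gamma\operatorname{tr}\Sigma_\beta\Big)+p. \tag{3.2}$$

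**Theorem 1.** *Under Definition 1, the output of Algorithm 1 satisfies $\mathbb E\,\mathrm{err}\lesssim\mathcal B$.*

The error of one round is roughly $\delta\sum_i\min\{\lambda_i,\delta\}$, where $\lambda_i$ are the eigenvalues of the reweighted task kernel. Without reweighting, the sum can be of order one. The main step of the proof shows that the learned weights keep it at order $\sigma^2$, up to logarithms and lower-order errors. This is why the first term of (3.2) contains $\sigma^{-2}$ rather than $\sigma^{-4}$.

### 3.2. Few-shot learning

#### 3.2.1. Robustness of weighted representations

**Theorem 2.** *For every model in Definition 1 and every fixed weighted representation,*

$$\mathrm{risk}-\mathrm{risk}^*\le C\log(2nd)\cdot\mathrm{err}.$$

The bound involves no condition number and no alignment of eigenvectors. Applying it conditionally on the earlier tasks, and then using Theorem 1, gives our main result.

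**Theorem 3 (End-to-end guarantee).** *For every model in Definition 1 and all $T,n\ge1$ and $m\ge2$, Algorithm 1 satisfies*

$$\mathrm{risk}-\mathrm{risk}^*\lesssim\mathcal B.$$

**Example 1.** Suppose $\operatorname{tr}\Sigma_X\le1$, $\operatorname{tr}\Sigma_\beta\le1$, $2\le m\le n$ and $1/n\le\epsilon\le1$. Then $d_\gamma\le1/\gamma$. Take $k=1/\gamma$, with $\gamma=\sigma^4\epsilon/n$ and $p=\epsilon$ up to logarithmic factors. Excess risk $\epsilon$ is reached with $\tilde O(n^3/(m^2\sigma^8\epsilon^3))$ tasks, so the dependence on $d$ is only logarithmic.

#### 3.2.2. Optimality

**Theorem 4.** *Let $n\ge C$, $1\le m\le cn$, $3n\le r\le d$, $\sigma\le c$ and $T\ge1$. Put $\delta_0=\sqrt{d/(Tm(m-1))}$, with $\delta_0=\infty$ if $m=1$. There is a feature law $\mu$ with the following property. For every learner, even one that knows $\mu$ and is nonlinear in the labels, some model in Definition 1 with centered Gaussian tasks and noise and $\operatorname{rank}\Sigma_\beta\le r$ has*

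$$\mathrm{risk}-\mathrm{risk}^*\ge c\min\Big\{1,\frac{n\delta_0}{\sigma^2},\frac{nr\delta_0^2}{\sigma^4}\Big\}.$$

In particular, for $m=1$ the worst-case excess risk stays above a constant as $T\to\infty$.

**Corollary 1.** *In the range of Theorem 4, let $m\ge2$ and $m/n^2\le\epsilon\le c$. The least $T$ for which some learner has excess risk at most $\epsilon$ on all models of rank at most $r$ is*

$$\tilde\Theta\Big(\frac{dn}{m^2\sigma^4\epsilon}\min\Big\{r,\frac n\epsilon\Big\}\Big).$$

*Algorithm 1 attains this bound.*

**Proof.** The lower bound is Theorem 4 solved for $T$. For the upper bound, take $\gamma=0$, $k=d$, and $p$ equal to $\epsilon$ divided by a sufficiently large logarithmic factor. Since $\epsilon\ge m/n^2$, we have $\delta_p\lesssim\sqrt{d/T}/m$. The stated $T$ then controls the first term of (3.2). It also controls the second term and ensures $p\ge d/N$, because $m\le n\le\min\{r,n/\epsilon\}\le d$. ∎

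| Result | Features | Type | Number of tasks |
|---|---|---|---|
| Sun et al., Theorem 4 | $\mathcal N(0,I)$ | asymptotic | $d^3/(m\epsilon^2)$ |
| Jin et al., without sparsity | linear images of i.i.d. coordinates | asymptotic; some tasks need $m>d$ | $T/d^2\to\infty$ |
| Corollary 1 | arbitrary, unknown | finite-sample, matching lower bound | $\frac{dn}{m^2\sigma^4\epsilon}\min\{d,n/\epsilon\}$ |

*Table 1. Number of tasks that each guarantee requires for a full-rank task covariance, ignoring logarithms.*

**Remark 1 (Comparison).** The risk formula (3.11) of Sun et al. weights $\Sigma_\beta$ by $1/d$, so unit signal power corresponds to trace of order $d$ in their notation. The error term in their Theorem 1 is then at least of order $\sqrt{d^3/N}$, and the prefactor in their Theorem 4 is at least one. This gives the first row of Table 1. At constant noise level, Corollary 1 saves a factor of at least $dm/(n\epsilon)$, up to logarithms. For $d\gg n/\epsilon$ its cost is linear in $d$, although the optimal representation has order $d^2$ parameters.

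**Remark 2 (Scope).** Our few-shot rule is weighted ridge regression rather than interpolation. Our bound degrades as $\sigma\to0$, so it does not cover the noiseless Gaussian case of Sun et al. Theorem 4 shows that this degradation is unavoidable for general features. Theorem 3 also holds for $m>cn$ and for accuracies below $m/n^2$, but we do not claim that it is sharp there.

## 4. Conclusion

The best overparameterized representation can be matched in polynomial time under any feature distribution, from two samples per task. When the earlier tasks are small, we determined the number of tasks up to logarithms, including its dependence on the noise. It remains to find the sharp rate for $\epsilon<m/n^2$ and for $m>cn$, and to handle feature laws that vary between tasks.

## Organization of the appendix

- Appendix A proves Theorem 1. Sections A.1–A.3 analyze one round, Section A.4 controls the reweighting, and Section A.5 combines the rounds.
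- Appendix B proves Theorem 2.
- Appendix C proves Theorem 4.

Write $\|X\|_{(q)}=(\mathbb E|X|^q)^{1/q}$. We use four standard inequalities.

**(T1) Matrix Chernoff** (Tropp, 2012). Let $v_i\in\mathbb R^d$ be independent, let $A\succ0$, and suppose $v_i^\top A^{-1}v_i\le1/\ell$ for an integer $\ell$. With probability at least $1-de^{-\ell/8}$,
$$A+\sum v_iv_i^\top\succeq\tfrac12\Big(A+\mathbb E\sum v_iv_i^\top\Big).$$
This is the usual lower tail, applied after whitening and adjoining $\ell$ deterministic summands $A/\ell$.

**(T2) Matrix Rosenthal** (Chen et al., 2012, Theorem A.1, with symmetrization and dilation). For independent centered $d\times d$ matrices $W_t$ and $q\ge2+2\log(2d)$,
$$\Big\|\,\big\|\textstyle\sum W_t\big\|\,\Big\|_{(q)}\le C\sqrt{qv}+Cq\,\big\|\max_t\|W_t\|\big\|_{(q)},$$
where $v=\max\{\|\sum\mathbb EW_tW_t^\top\|,\|\sum\mathbb EW_t^\top W_t\|\}$.

**(T3) Symmetrization and Khintchine–Kahane** (Ledoux & Talagrand, 1991). For independent Hilbert-space-valued $v_i$ and $q\ge2$,
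$$\big\|\textstyle\sum(v_i-\mathbb Ev_i)\big\|_{(q)}\le C\sqrt q\,\big\|(\sum|v_i|^2)^{1/2}\big\|_{(q)}.$$

**(T4) Symmetrization and contraction** (ibid., Lemma 6.3 and Theorem 4.12). Let $s_i$ be independent, and let $\varphi(\cdot,s)$ be $b$-Lipschitz and vanish at $0$. For any function class and $q\ge1$,
$$\Big\|\sup_g\big|\textstyle\sum(1-\mathbb E)\varphi(g(s_i),s_i)\big|\Big\|_{(q)}\le4b\,\Big\|\sup_g\big|\sum\varsigma_ig(s_i)\big|\Big\|_{(q)},$$
where the $\varsigma_i$ are independent random signs.

## A. Analysis of representation learning

Put $f(x)=x^\top\beta$ and $W=|f|+|\xi|$. After rescaling, $\mathbb Ee^{LW}\le3$. Hence $\mathbb Ef^4\le1$ and
$$\tau:=\mathbb E[W^4;W>1]\le3e^{-L}.$$
Call a quantity *negligible* if it is at most $e^{-L/8}$ times a fixed power of $LndN/\sigma$. For large $C_0$, negligible quantities are at most $1/N$. With $t_0(x)=\mathbb E_\beta[f(x)^2;|f(x)|>1]$, we have
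$$K(x,x)\le1+t_0(x),\qquad\int t_0\le\tau,\qquad\int t_0^2\le\tau. \tag{A.1}$$

Let $\varrho(u)=\min\{u^2,|u|\}$, so that $\varrho(\sum_{i\le J}u_i)\le J^2\sum\varrho(u_i)$. For $a\ge0$ and $|b|\le1$, the loss $\psi(a,b)$ is convex and $6$-Lipschitz in $a$, and
$$\varrho(a-b)\le\psi(a,b)\le6\varrho(a-b). \tag{A.2}$$
For $a\le2$ this follows from $|a-b|\le3$. For $a>2$ it follows from $\psi=(2-b)(2a-2-b)$.

For a random vector $v$ in a Hilbert space, with second moment operator $\Sigma$, define
$$F(\Sigma)=\sum_i\min\{\lambda_i(\Sigma),\delta\}=\min_V\big\{\delta\dim V+\mathbb E\operatorname{dist}(v,V)^2\big\}, \tag{A.3}$$
where $V$ ranges over subspaces. By Mirsky's inequality, $F$ is $1$-Lipschitz in nuclear norm. We identify kernels with operators on $L^2(\mu)$.

In Sections A.1–A.3 we condition on the earlier rounds. Thus $h$ is fixed, and $0\le h\le1$ because $\omega_j\ge\sigma^2$ for all $j$. Put $f_h=hf$ and $K_h=\mathbb E_\beta f_h\otimes f_h$. Define
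$$\theta_\beta=\int f_hz,\qquad S_*=\mathbb E_\beta\theta_\beta\theta_\beta^\top,\qquad K_*(x,x')=z^\top S_*z',$$
$$a(x)^2=\mathbb E_\beta\big(f_h(x)-z^\top\theta_\beta\big)^2,$$
where $z'=z(x')$ and $\beta$ is a fresh task.

### A.1. Whitening

**Lemma 1.** *Always $|z|^2\le N_0$, and $\mathbb E\mu(\mathcal G^c)\le2Lk/N_0$. There is an event $\mathcal E_0$, determined by groups 1 and 2 and with negligible failure probability, on which*
$$\int zz^\top\preceq4I,\qquad\int|z|^2\le4k. \tag{A.4}$$
*Moreover, $\mathbb E[\mathbf 1_{\mathcal E_0}\|a\|_2^2]\le C(Lk/N_0+\gamma\operatorname{tr}\Sigma_\beta)$.*

**Proof.** The bound on $|z|$ follows from $H\succeq H_1/2$.

If $x\notin\mathcal G$, then the leverage $\tilde x^\top(N_0H_1+\tilde x\tilde x^\top)^{-1}\tilde x$ exceeds $1/(L+1)$. The point $x$ is exchangeable with the $N_0$ points of group 1. The map $A\mapsto\operatorname{tr}A(A+\gamma I)^{-1}$ is concave and increasing, so the mean leverage is at most $k/N_0$. For $\gamma=0$, use instead that the leverages sum to the rank. Markov's inequality now bounds $\mathbb E\mu(\mathcal G^c)$.

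Let $H_{\mathcal G}=\int_{\mathcal G}\tilde x\tilde x^\top$ and $\mathcal E_0=\{H_{\mathcal G}+H_1\preceq4H\}$. Conditionally on group 1, apply (T1) on the range of $A=H_1$ to the vectors $\mathbf 1_{\mathcal G}\tilde x/\sqrt{N_0}$ of group 2. This gives $\mathbb P(\mathcal E_0^c)\le de^{-L/8}$. Since $\operatorname{tr}H_{\mathcal G}(H_{\mathcal G}+H_1)^{-1}\le k$, both parts of (A.4) follow.

On $\mathcal G$ we have $f_h-z^\top\theta_\beta=z^\top H^{-1/2}(H-H_{\mathcal G})\beta$. Therefore, on $\mathcal E_0$,
$$\|a\|_2^2\le4\,\mathbb E_\beta|H^{-1/2}(H-H_{\mathcal G})\beta|^2+\mu(\mathcal G^c)+\tau.$$
Let $\hat\mu$ be the empirical feature law of group 2. Then
$$(H-H_{\mathcal G})\beta=\tfrac12(H_1-H_2)\beta+\hat\mu[f_h\tilde x\mathbf 1_{\mathcal G^c}]+(\hat\mu-\mu)[f_h\tilde x\mathbf 1_{\mathcal G}]+\gamma\beta.$$
We bound $\mathbb E[\mathbf 1_{\mathcal E_0}|H^{-1/2}v|^2]$ for each of the four terms $v$.

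1. Swapping corresponding points of the two groups preserves $H$. After dropping the indicator, the cross terms therefore vanish. What remains is at most $N_0^{-1}\mathbb E\sum f_h(x_i)^2l_i$, summed over both groups, where $l_i=\tilde x_i^\top(2N_0H)^{-1}\tilde x_i\le1$. Since $\mathbb E\sum l_i\le k$, this is at most $k/N_0+2\tau$.
2. Since $H\succeq\frac12\hat\mu[\tilde x\tilde x^\top]$, the second term contributes at most $2\mathbb E\hat\mu[f_h^2\mathbf 1_{\mathcal G^c}]\le2\mathbb E\mu(\mathcal G^c)+2\tau$.
3. On $\mathcal E_0$ we may replace $H^{-1}$ by $4(H_{\mathcal G}+H_1)^{-1}$, which does not depend on group 2. The variance of the average then gives $4(k/N_0+\tau)$.
4. The last term contributes at most $\gamma\operatorname{tr}\Sigma_\beta$. ∎

On $\mathcal E_0$, the maps $f_h\mapsto\theta_\beta$ and $\theta\mapsto z^\top\theta$ have norm at most $2$. Cauchy–Schwarz and (A.3) give
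$$\operatorname{tr}S_*\le4,\qquad F(S_*)\le4F(K_h),\qquad\|K_*-K_h\|_2\le5\|a\|_2. \tag{A.5}$$
Also $|K_*(x,x)-K_h(x,x)|\le a^2+2a\sqrt{K(x,x)}\le2a^2+2a+t_0$. Hence
$$\int\varrho\big(K_*(x,x)-K_h(x,x)\big)\le C(\|a\|_2^2+\tau). \tag{A.6}$$

### A.2. Moment estimator

**Lemma 2.** *Condition on groups 1 and 2, in $\mathcal E_0$. Then $\hat M-S_*=A+B$, where $\mathbb P(\|A\|>\delta/2)\le e^{-L}$ and $\mathbb E\|B\|_F^2\le C(k/N_0+1/T_0)$.*

**Proof.** Let $\kappa(s,s')$ be the summand of $\hat M$, as a function of two samples of one task. Given the task, let $\mathbb E_s$ and $\mathbb E_{s'}$ integrate out these samples. Write
$$\kappa=(1-\mathbb E_s)(1-\mathbb E_{s'})\kappa+(1-\mathbb E_s)\mathbb E_{s'}\kappa+(1-\mathbb E_{s'})\mathbb E_s\kappa+\mathbb E_s\mathbb E_{s'}\kappa.$$
Let $A$ be the contribution of the first term to $\hat M$, and let $B=\hat M-S_*-A$.

*The term $B$.* By (A.4), every scalar random variable $g$ satisfies
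$$|\mathbb E[gz]|^2\le4\mathbb Eg^2,\qquad\|\mathbb E[gzz'^\top]\|_F^2\le16\mathbb Eg^2.$$
Thus $\|\mathbb E_{s'}\kappa\|_F\le2|z|$. Given the tasks, each of the two middle terms is an average of $N_0/2$ independent centered matrices. Each has mean square at most $32k/N_0$.

The matrices $\mathbb E_s\mathbb E_{s'}\kappa$ are i.i.d. over tasks and have Frobenius norm at most $4$. Their average has variance at most $16/T_0$.

Without clipping and truncation, the mean of $\kappa$ would be $S_*$. So the squared bias is at most
$$16\big(2\tau+\mathbb P(|z|^2|z'|^2>mkN_0)\big)\le C(\tau+k/N_0).$$

*The term $A$.* Condition on the tasks and write $A=\frac4{mN_0}\sum_tW_t$. The summands inside $W_t$ are uncorrelated, the four terms in the decomposition of $\kappa$ are orthogonal, and $\mathbb E\kappa\kappa^\top,\mathbb E\kappa^\top\kappa\preceq16kI$. Hence $v\le4kmN_0$ in (T2).

Apply (T3) first over one half of the task, and then over the other half in the Hilbert space of sequences of matrices. This gives
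$$\big\|\|W_t\|_F\big\|_{(L)}\le CL\,\Big\|\Big(\sum_{i,l}\|\kappa(s_i,s_l)\|_F^2\Big)^{1/2}\Big\|_{(L)}.$$
Put $u_i=\min\{1,|z_i|^2/(mk)\}$ and $b=\max\{mkN_0,m^2k^2\}$. Then $\|\kappa(s_i,s_l)\|_F^2\le b\,u_iu_l$. This is immediate if $u_i,u_l<1$. If exactly one equals $1$, it follows from $|z|^2\le N_0$. If both equal $1$, it follows from the truncation.

The sum of the $u_i$ over either half is a sum of independent $[0,1]$ variables with mean at most $2$. Its $(L)$-norm is therefore at most $CL$. Since $T_0^{1/L}\le e$, we get $\|\max_t\|W_t\|\|_{(L)}\le CL^2\sqrt b$. Now (T2) gives
$$\big\|\|A\|\big\|_{(L)}\le CL^3\big(\sqrt{k/(mN_0)}+k/N_0\big)\le\delta/(2e).$$
Markov's inequality completes the proof. ∎

### A.3. The penalized fit

Put $\Delta=\hat S-S_*$ and
$$\eta=\delta^2+\frac{Lk}{N_0}+\frac1{T_0}+\gamma\operatorname{tr}\Sigma_\beta,$$
$$\mathcal Q=\|\Delta\|_F^2+\delta\|\Delta\|_*+\frac1n\int_{\mathcal G'}\varrho(z^\top\Delta z)+\|a\|_2^2+\tau.$$

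**Lemma 3.** *There is an event $\mathcal E\subseteq\mathcal E_0$, with negligible failure probability, such that $\mathbb E[\mathbf 1_{\mathcal E}\mathcal Q]\le C(\delta F(K_h)+\eta)$.*

**Proof.** Condition on groups 1 and 2, in $\mathcal E_0$. Let $\bar Y(x)=T_0^{-1}\sum_t\mathbb E[Y\mid x,\beta_t]\in[-1,1]$. Without clipping, its mean would be $K_h(x,x)$. Therefore
$$\mathbb E\int\big(\bar Y(x)-K_h(x,x)\big)^2\le1/T_0+\tau. \tag{A.7}$$

Let $\hat\Psi(S)/n$ denote the middle term of (3.1), and put $\Psi(S)=\int_{\mathcal G'}\psi(z^\top Sz,\bar Y)$. Differences $\psi(u,b)-\psi(u',b)$ are affine in $b$. So, given the tasks,
$$Z(S)=\hat\Psi(S)-\hat\Psi(S_*)-\Psi(S)+\Psi(S_*)$$
is an average of $N_0$ independent centered variables. By (T4), duality of the nuclear and operator norms, and (T2),
$$\Big\|\sup_{S\succeq0,\ \|S-S_*\|_*\le R}|Z(S)|\Big\|_{(L)}\le CR\Big(\sqrt{\frac{Lk}{pN_0}}+\frac{Lk}{pN_0}\Big)\le\frac{Rn\delta}{2e}.$$
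Here we used $|z|^2\le k/p$ on $\mathcal G'$, and $k/(pN_0)\le CL$.

Comparing $\hat S$ with $S=0$ gives $3\delta\operatorname{tr}\hat S\le N_0^2+2$. As $\delta\ge1/N_0$, this implies $\|\Delta\|_*\le2^L\delta$. Apply Markov's inequality at the radii $R=2^i\delta$ for $0\le i\le L$, and use Lemma 2. Outside an event of negligible probability,
$$|Z(\hat S)|\le n\delta(\|\Delta\|_*+\delta),\qquad\|A\|\le\delta/2.$$
Together with $\mathcal E_0$, these inequalities define $\mathcal E$. On this event, comparing $\hat S$ with $S_*$ gives
$$\|\Delta\|_F^2+\frac{\Psi(\hat S)}n+3\delta\operatorname{tr}\Delta\le2\delta\|\Delta\|_*+2\|B\|_F\|\Delta\|_F+2\delta^2+\frac{\Psi(S_*)}n. \tag{A.8}$$

Let $P$ project onto the $s$ eigenvectors of $S_*$ with eigenvalue above $\delta$. Put $t=\operatorname{tr}P^\perp S_*$, so that $F(S_*)=\delta s+t$. Since $\hat S\succeq0$,
$$\|\Delta\|_*\le\|P^\perp\Delta P^\perp\|_*+2\sqrt s\|\Delta\|_F\le\operatorname{tr}\Delta+2t+3\sqrt s\|\Delta\|_F.$$
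Substituting this in (A.8) and using Young's inequality yields
$$\|\Delta\|_F^2+\delta\|\Delta\|_*+\frac{\Psi(\hat S)}n\le C\Big(\delta F(S_*)+\|B\|_F^2+\delta^2+\frac{\Psi(S_*)}n\Big).$$
By (A.2), $\int_{\mathcal G'}\varrho(z^\top\Delta z)\le4\Psi(\hat S)+4\Psi(S_*)$. By (A.2), (A.6), (A.7) and Lemma 1, $\mathbb E[\mathbf 1_{\mathcal E_0}\Psi(S_*)]\le C\eta$. The claim now follows from (A.5) and Lemmas 1 and 2. ∎

### A.4. Stability of the reweighting

We now index quantities by their round, and write $F_j=F(K_{h_j})$.

**Lemma 4.** *On $\mathcal E_j$, we have $F_{j+1}\le F_j+C\big(\sigma^2+\mathcal Q_j/(L\delta)\big)$.*

**Proof.** We omit the index $j$ where possible. Let $g=h_{j+1}/h_j$ on $\mathcal A_j$, and $g=0$ elsewhere, so that $f_{h_{j+1}}=gf_{h_j}$. On $\mathcal A_j$ we have $g^2=\omega_{j-1}/\omega_j$ and $z=h_jH^{-1/2}x$. The update of $\omega_j$ therefore gives
$$g^2\le2,\qquad g^2\,z^\top S^-z\le2\sigma^2.$$

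Let $\Pi$ project onto the eigenvectors of $\hat S$ with eigenvalue above $L\delta$. Then $S^-=L\delta\,\Pi+\Pi^\perp\hat S\Pi^\perp$. With $M=\int g^2zz^\top\preceq8I$, it follows that
$$\langle M,\Pi^\perp\hat S\Pi^\perp\rangle\le2\sigma^2,\qquad\|M\Pi\|_F^2\le8\langle M,\Pi\rangle\le\frac{16\sigma^2}{L\delta}. \tag{A.9}$$
Use the function space $\{g\,z^\top\Pi v:v\in\mathbb R^d\}$ in (A.3). This gives
$$F_{j+1}\le\delta\operatorname{rank}\Pi+4\|a\|_2^2+2\langle M,\Pi^\perp S_*\Pi^\perp\rangle. \tag{A.10}$$

*The first term.* Write $F_j=\delta s+t$ at the optimum in (A.3). Then $\sum_{i>s}\lambda_i(S_*)\le4t$, and hence $\sum_{i>s}\lambda_i(\hat S)\le4t+\|\Delta\|_*$. Since $L\ge4$,
$$\delta\operatorname{rank}\Pi\le\delta s+\frac{4t+\|\Delta\|_*}L\le F_j+\frac{\mathcal Q}{L\delta}.$$

*The second term* is at most $4\mathcal Q/(L\delta)$, because $L\delta\le1$.

*The third term.* Expand
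$$\Pi^\perp S_*\Pi^\perp=\Pi^\perp\hat S\Pi^\perp+\Pi\Delta+\Pi^\perp\Delta\Pi-\Delta.$$
By (A.9), the inner product of $M$ with the first three matrices is at most
$$2\sigma^2+2\|M\Pi\|_F\|\Delta\|_F\le6\sigma^2+\frac{4\mathcal Q}{L\delta}.$$
For the last matrix, use $|u|\le\sigma^2+\varrho(u)/\sigma^2$ and $Ln\delta\le\sigma^2$:
$$|\langle M,\Delta\rangle|\le2\int_{\mathcal G'}|z^\top\Delta z|\le2\sigma^2+\frac{2n\mathcal Q}{\sigma^2}\le2\sigma^2+\frac{2\mathcal Q}{L\delta}.$$
Inserting these bounds in (A.10) proves the lemma. ∎

Let $\bar F_j=\mathbb E[F_j;\mathcal E_1\cap\dots\cap\mathcal E_{j-1}]$. Since $h_1\equiv\sigma$, we have $\bar F_1\le\sigma^2$. Lemmas 3 and 4 give
$$\bar F_{j+1}\le(1+C/L)\bar F_j+C\big(\sigma^2+\eta/(L\delta)\big).$$
Thus $\bar F_j\le C(L\sigma^2+\eta/\delta)$ for $j\le L$. Also $F_j\le r\delta$, because $K_{h_j}$ has rank at most $r$. Put $\mathcal E_{\rm all}=\mathcal E_1\cap\dots\cap\mathcal E_L$ and $\zeta=\delta\min\{\sigma^2,r\delta\}+\eta$. We conclude that
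$$\mathbb E[\delta F_j+\mathcal Q_j;\ \mathcal E_{\rm all}]\le CL\zeta\qquad(j\le L). \tag{A.11}$$

### A.5. Proof of Theorem 1

Suppose first that the algorithm runs its rounds. Always $\omega\ge\sigma^2$, so $\mathrm{err}\le Cn/\sigma^4$. The complement of $\mathcal E_{\rm all}$ therefore contributes negligibly, and we work on $\mathcal E_{\rm all}$.

Round $j$ has weight $c_j=2^{-(L-j+1)}$ in the output, and the initial values have weight $2^{-L}$. On $\mathcal A_L$ we have $\omega\ge c_j\omega_{j-1}=c_j\sigma^2/h_j^2$. For $x,x'\in\mathcal A_L$, it follows that
$$\frac{\sigma^2|D(x,x')|}{\sqrt{\omega(x)\omega(x')}}\le2^{-L}|K(x,x')|+\sum_j\big|K_{h_j}(x,x')-z_j^\top S_j^+z_j'\big|, \tag{A.12}$$
$$U(x):=\frac{\sigma^2|D_0(x)|}{\omega(x)}\le2^{-L}\big(K(x,x)+1\big)+\sum_j\big|K_{h_j}(x,x)-z_j^\top\hat S_jz_j\big|. \tag{A.13}$$

By (A.4) and (A.5), the $j$th summand of (A.12) has $L^2$ norm at most $5\|a\|_2+4\|\Delta\|_F+4\|S^-\|_F$. Moreover,
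$$\|S^-\|_F^2\le L^2\delta F(\hat S)\le L^2(4\delta F_j+\mathcal Q_j).$$
By (A.11), the first term of (2.3) has expectation $\lesssim n\zeta/\sigma^4$. In the same way, (A.13), (A.6) and (A.11) give
$$\mathbb E\Big[\int_{\mathcal A_L}\varrho(U);\ \mathcal E_{\rm all}\Big]\lesssim n\zeta. \tag{A.14}$$

Let $\mathcal X=\{x:K(x,x)>2\}$. By (A.1), $\int_{\mathcal X}K(x,x)^2\le4\tau$. So $\mathcal X$ contributes negligibly to the last two terms of (2.3). Outside $\mathcal X$ we have $K(x,x)+\sigma^2\le3$, and there are three cases.

- On $\mathcal A$, we have $U\le|D_0|\le6$. Hence $D_0^2/\omega^2\le6\varrho(U)/\sigma^4$.
- On $\mathcal A_L\setminus\mathcal A$, we have $|D_0|\ge\frac12(|\Lambda x|^2+\omega)\ge\omega/2$. Hence $1+K(x,x)\le12\varrho(U)/\sigma^4$.
- The set $\mathcal A_L^c$ has mass at most $\sum_j(\mu(\mathcal G_j^c)+4p)$, by (A.4). By Lemma 1, this has expectation $\lesssim k/N+p$.

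Together with (A.14), these bounds give $\mathbb E\,\mathrm{err}\lesssim n\zeta/\sigma^4+p$.

We have $\delta\lesssim\delta_p+k/N$. Considering which of these two terms is larger gives
$$\delta\min\{\sigma^2,r\delta\}\lesssim\delta_p\min\{\sigma^2,r\delta_p\}+k/N. \tag{A.15}$$
The term $\delta^2$ in $\eta$ is at most the left side of (A.15). This proves $\mathbb E\,\mathrm{err}\lesssim\mathcal B$.

If the algorithm returns $\mathcal A=\emptyset$ at the start, then $\mathrm{err}\le2$. When $T_0=0$, we have $1\lesssim1/T\le\mathcal B$. When $Ln\delta>\sigma^2$, the condition $r\ge n$ gives $n\sigma^{-4}\delta\min\{\sigma^2,r\delta\}\ge L^{-2}$. By (A.15), again $1\lesssim\mathcal B$. ∎

## B. Proof of robustness (Theorem 2)

Assume $\mathrm{err}<\infty$, and fix the features $x_1,\dots,x_n$. We work in the Hilbert space of square-integrable functions of the new task and its noises. Let $\mathcal Y$ be the span of $y_1,\dots,y_n$, and put $e(x)=x^\top\beta-\hat y(x)$.

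The best linear predictor is the projection of $x^\top\beta$ onto $\mathcal Y$. So the excess risk at $x$ is $\|\mathrm{Proj}_{\mathcal Y}e(x)\|^2$. For $x\notin\mathcal A$ this is at most $K(x,x)$, which is covered by the last term of (2.3).

Let $\mathcal J=\{i:x_i\in\mathcal A\}$, $\phi(x)=\Lambda x$ and $\omega_i=\omega(x_i)$. Define the following objects, indexed by $\mathcal J$:

- the vector $\bar y$ with entries $y_i/\sqrt{\omega_i}$;
- the matrix $Z$ with rows $\phi(x_i)^\top/\sqrt{\omega_i}$;
- the vector $g(x)$ with entries $D(x_i,x)/\sqrt{\omega_i}$;
- the matrix $G$ with $G_{ii}=D_0(x_i)/\omega_i$ and $G_{il}=D(x_i,x_l)/\sqrt{\omega_i\omega_l}$ for $i\ne l$.

Then
$$\mathbb E\bar y\bar y^\top=I+ZZ^\top+G,\qquad\mathbb E[\bar y\,x^\top\beta]=Z\phi(x)+g(x).$$
For $x\in\mathcal A$, the prediction is $u(x)^\top\bar y$, with $u(x)=Z(I+Z^\top Z)^{-1}\phi(x)$. Direct expansion gives
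$$\mathbb E[\bar y\,e(x)]=g-Gu, \tag{B.1}$$
$$\mathbb E[e(x)e(x')]=\phi^\top(I+Z^\top Z)^{-1}\phi'+\big[D(x,x')-u^\top g'-g^\top u'+u^\top Gu'\big], \tag{B.2}$$
where primes denote evaluation at $x'$. Put
$$\Sigma_\phi=\int_{\mathcal A}\phi\phi^\top,\qquad\Gamma=\big\|\Sigma_\phi^{1/2}(I+Z^\top Z)^{-1}\Sigma_\phi^{1/2}\big\|,$$
$$g_*^2=\int_{\mathcal A}|g|^2,\qquad D_*^2=\iint_{\mathcal A^2}D^2.$$
Since $\Sigma_\phi\preceq\Gamma(I+Z^\top Z)$, we have $\int_{\mathcal A}uu^\top\preceq\Gamma I$.

**Step 1: directions in which the label variance is not too small.** Let $V$ be the span of the eigenvectors of $G$ with eigenvalue at least $-1/2$. Let $\mathcal Y_1=\{b^\top\bar y:b\in V\}$. For $b\in V$ we have $\mathbb E(b^\top\bar y)^2\ge|b|^2/2$. By (B.1),
$$\int_{\mathcal A}\|\mathrm{Proj}_{\mathcal Y_1}e\|^2\le2\int_{\mathcal A}|g-Gu|^2\le4g_*^2+4\Gamma\|G\|_F^2.$$

**Step 2: the remaining directions.** Let $\mathcal Y_2$ be the orthogonal complement of $\mathcal Y_1$ in $\mathcal Y$. Its dimension satisfies $s\le4\|G\|_F^2+n-|\mathcal J|$.

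By Ky Fan's principle, $\int_{\mathcal A}\|\mathrm{Proj}_{\mathcal Y_2}e\|^2$ is at most the sum of the $s$ largest eigenvalues of $\int_{\mathcal A}e\otimes e$. This operator has the same nonzero spectrum as the kernel (B.2) on $L^2(\mathcal A,\mu)$. The first term of that kernel has operator norm $\Gamma$. The bracket has Hilbert–Schmidt norm at most $D_*+2\sqrt\Gamma g_*+\Gamma\|G\|_F$. Therefore
$$\int_{\mathcal A}\|\mathrm{Proj}_{\mathcal Y_2}e\|^2\le s\Gamma+\sqrt s\,\big(D_*+2\sqrt\Gamma g_*+\Gamma\|G\|_F\big).$$

Adding the two steps and using Young's inequality, the excess risk over $\mathcal A$ is at most
$$C\Big[g_*^2+nD_*^2+\Big(\Gamma+\frac1n\Big)\big(\|G\|_F^2+n-|\mathcal J|\big)\Big]. \tag{B.3}$$

**Step 3: averaging over the features.** Since $\omega\le6$ on $\mathcal A$,
$$\mathbb Eg_*^2+nD_*^2\le C\,\mathrm{err},\qquad\mathbb E\big[\|G\|_F^2+n-|\mathcal J|\big]\le n\,\mathrm{err}.$$
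The quantity $\|G\|_F^2+n-|\mathcal J|$ is a sum of nonnegative terms, each depending on at most two sample points. Deleting those points can only increase $\Gamma$, and makes it independent of the term. It therefore suffices to show that $\mathbb E\Gamma\le C\log(2nd)/n$ for a sample of size $\max\{n-2,0\}$.

Always $\Gamma\le6$, which settles the case $n\le3$. Otherwise put $v_i=\mathbf 1_{\mathcal A}(x_i)\phi(x_i)/\sqrt6$. Then $|v_i|\le1$ and $Z^\top Z\succeq\sum v_iv_i^\top$. Apply (T1) with $A=\ell I$ and $\ell=\lceil8\log(2nd)\rceil$. With probability at least $1-1/n$,
$$\frac{n-2}{12}\,\Sigma_\phi\preceq\ell\,(I+Z^\top Z).$$
Thus $\mathbb E\Gamma\le12\ell/(n-2)+6/n$. Taking expectations in (B.3) proves the theorem. ∎

## C. Proof of the lower bound (Theorem 4)

The construction hides the unknown part of the task covariance under a large nuisance signal. The $n$ samples of the new task are enough to remove this signal, while the $m$ samples of an earlier task are not.

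### C.1. Construction

Let $q=\lfloor n/100\rfloor$ and $d'=d-2n\ge d/3$. We may assume $m\le q/2$. Fix an integer $s\in[n,r-2n]$, and put $\lambda=\min\{\delta_0,\sigma^2/s\}$.

To generate a feature, draw independently $u\sim\mathcal N(0,I_q/q)$, uniform indices $i\in[n]$ and $j\in[d']$, and a fair type. Set
$$x=(0,e_i,0)\ \text{ for type A},\qquad x=(u,\sigma e_i,e_j)\ \text{ for type B}.$$
The task is $\beta=(b,v,\sqrt\lambda\,\Theta a)$, where $b,v,a$ are independent standard Gaussian vectors of dimensions $q,n,s$. Both $x$ and $\beta$ are padded with zeros to dimension $d$. The noise is $\mathcal N(0,\sigma^2)$. The labels of the two types are
$$y=v_i+\xi,\qquad y=u^\top b+\sigma v_i+\sqrt\lambda\,\theta_j^\top a+\xi.$$

The unknown parameter is $\Theta\in\mathbb R^{d'\times s}$. Under our prior, its rows $\theta_j$ are independent and uniform on the sphere of radius $\sqrt s$.

We have $\operatorname{rank}\Sigma_\beta\le q+n+s\le r$. Given $x$, the signal is Gaussian with variance at most $|u|^2+2$. Multiplying $\beta$ and $\xi$ by a small absolute constant therefore enforces (2.1). This accounts for the restriction $\sigma\le c$ and changes only constants, so we omit the factor.

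We will show that every learner has prior-averaged excess risk at least
$$c\,ns\lambda^2/\sigma^4. \tag{C.1}$$
The theorem follows by taking $s$ to be the point of $[n,r-2n]$ nearest to $\lceil\sigma^2/\delta_0\rceil$. The left endpoint, the interior and the right endpoint give the three terms of the minimum, respectively.

Given $\Theta$, the earlier tasks are independent of the new one. So the excess risk is the mean squared distance between $\hat y$ and the Bayes prediction for known $\Theta$.

### C.2. The new task

Call a sample of the new task *clean* if it has type B and shares neither of its indices with another of the $n$ samples. Each sample is clean with probability at least $1/(2e^2)>1/15$. Hence, with probability at least $1/30$, there are at least $n/30\ge2q+1$ clean samples.

Given this, with probability at least $1/60$ the test point has type A and shares its index $i$ with a clean sample. Condition on such types and indices. Call that clean sample number 1, and put $\theta=\theta_{j_1}$.

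Let $\mathcal I$ consist of the features $x_0,\dots,x_n$, the labels $y_2,\dots,y_n$, and the rows $\theta_j$ for $j\ne j_1$. Then $\mathcal I$ is independent of $\theta$. Put $\hat a=\mathbb E[a\mid\mathcal I]$ and $\hat b=\mathbb E[b\mid\mathcal I]$.

**Lemma 5.** *With conditional probability at least $c$,*
$$\operatorname{Var}(u_1^\top b\mid\mathcal I)\le C\sigma^2,\qquad\frac{c\,ns\lambda}{\sigma^2}\le|\hat a|^2\le24s,\qquad\Big\|\sum_{j\ne j_1}\theta_j\theta_j^\top\Big\|\le Cd. \tag{C.2}$$

**Proof.** Choose $2q$ other clean samples. Their labels form a vector
$$y_*=U_*b+\sqrt\lambda\,\Theta_*a+\sqrt2\,\sigma g,$$
where $g$ is an independent standard Gaussian vector.

The singular values of a standard Gaussian $k_1\times k_2$ matrix with $k_1\ge k_2$ lie in $\sqrt{k_1}\pm(\sqrt{k_2}+t)$ with probability at least $1-2e^{-t^2/2}$. A matrix with independent isotropic sub-Gaussian rows has norm at most $\sqrt{k_1}+C\sqrt{k_2}+t$ with probability at least $1-2e^{-ct^2}$ (Vershynin, 2010, Corollary 5.35 and Theorem 5.39). Write the rows of $\Theta_*$ as normalized Gaussian vectors. For $n\ge C$, the following then hold together with probability at least $1/2$:

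- the smallest singular value of $U_*$ is at least $1/3$, and $|u_1|\le2$;
- the $2q$ singular values of $\Theta_*$ lie in $[\sqrt s/2,2\sqrt s]$;
- the last inequality of (C.2) holds.

Fix such features and rows. The estimate $U_*^\dagger y_*$ of $b$ has error covariance at most $9(4\lambda s+2\sigma^2)I\preceq54\sigma^2I$. A Gaussian conditional covariance does not depend on the observed labels, so the first inequality of (C.2) follows.

Let $O$ have $q$ orthonormal rows with $OU_*=0$. Then $Oy_*=\sqrt\lambda\,O\Theta_*a+\sqrt2\sigma Og$, and the $q$ singular values of $O\Theta_*$ lie in $[\sqrt s/2,2\sqrt s]$. Hence
$$s\ge\mathbb E|\hat a|^2\ge\mathbb E\big|\mathbb E[a\mid Oy_*]\big|^2\ge\frac{q\lambda s}{24\sigma^2}.$$
Since $\hat a$ is centered Gaussian, the Paley–Zygmund inequality gives $|\hat a|^2\ge\frac12\mathbb E|\hat a|^2$ with probability at least $1/12$. By Markov's inequality, $|\hat a|^2>24s$ has probability at most $1/24$. ∎

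Fix $\mathcal I$ satisfying (C.2). Given $\theta$, the remaining label $y_1$ has law $\mathcal N(\nu_\theta,V_\theta)$, where
$$\nu_\theta=u_1^\top\hat b+\sqrt\lambda\,\theta^\top\hat a,\qquad2\sigma^2\le V_\theta\le C\sigma^2.$$
The coordinate $v_{i_1}$ is the signal at the test point, and it enters no other sample. So the Bayes prediction is
$$\pi_\theta(y_1)=\sigma(y_1-\nu_\theta)/V_\theta.$$

Put $w=\hat a/|\hat a|$ and $\theta'=\theta-2(\theta^\top w)w$. This reflection preserves the conditional law of $\theta$. It also preserves the event $1/2\le|\theta^\top w|\le2$, which has probability at least $c$. Fix a pair $\theta,\theta'$ in this event. Then
$$\sqrt\lambda\,|\hat a|\le|\nu_\theta-\nu_{\theta'}|\le C\sigma.$$

The function $\pi_\theta-\pi_{\theta'}$ is affine, and its value at $\nu_\theta$ is $\sigma(\nu_{\theta'}-\nu_\theta)/V_{\theta'}$. Its absolute value is at least as large on one of the two intervals of length $\sigma$ with endpoint $\nu_\theta$. On that interval,
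$$(\pi_\theta-\pi_{\theta'})^2\ge\frac{c\lambda|\hat a|^2}{\sigma^2}\ge\frac{c\,ns\lambda^2}{\sigma^4}, \tag{C.3}$$
and both densities of $y_1$ are at least $c/\sigma$.

### C.3. The earlier tasks

Let $\mathbb P$ and $\mathbb P'$ be the laws of the $T$ earlier tasks when row $j_1$ equals $\theta$ and $\theta'$, respectively.

**Lemma 6.** $\mathrm{KL}(\mathbb P\,\|\,\mathbb P')\le C$.

**Proof.** Fix the features of one task, and let $\Sigma,\Sigma'$ be the two covariance matrices of its labels. Since $|\theta|=|\theta'|$, they differ only at pairs of type-B samples of which exactly one has index $j_1$. In particular they coincide if $m=1$. For $m\ge2$, (C.2) and $|\theta-\theta'|\le4$ give
$$\mathbb E\|\Sigma-\Sigma'\|_F^2\le\frac{2m(m-1)\lambda^2}{d'^2}\sum_{j\ne j_1}\big(\theta_j^\top(\theta-\theta')\big)^2\le\frac{Cm(m-1)\lambda^2}d.$$

Let $U\in\mathbb R^{m\times q}$ collect the vectors $u$ of all $m$ samples, and let $U_B$ be its type-B rows. The matrix $U$ is independent of $\Sigma-\Sigma'$. Both covariances dominate the block-diagonal matrix with blocks $\sigma^2I$ on type A and $U_BU_B^\top$ on type B. So the type-B blocks of their inverses have norm at most $\|U^\dagger\|^2$. The symmetrized divergence for this task is therefore
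$$\tfrac12\operatorname{tr}\big[\Sigma^{-1}(\Sigma-\Sigma')\Sigma'^{-1}(\Sigma-\Sigma')\big]\le\tfrac12\|U^\dagger\|^4\,\|\Sigma-\Sigma'\|_F^2.$$

For $2\le m\le q/2$, Proposition A.3 of Halko et al. (2011) implies $\Pr(\|U^\dagger\|\ge t)\le(2e/t)^{q-m+1}$. Hence $\mathbb E\|U^\dagger\|^4\le C$. Summing over tasks gives $\mathrm{KL}\le CTm(m-1)\lambda^2/d\le C$, because $\lambda\le\delta_0$. ∎

By Lemma 2.6 of Tsybakov (2009), the measure $\min\{\mathbb P,\mathbb P'\}$ has mass at least $\frac12e^{-\mathrm{KL}}\ge c$. Every prediction satisfies
$$(\hat y-\pi_\theta)^2+(\hat y-\pi_{\theta'})^2\ge\tfrac12(\pi_\theta-\pi_{\theta'})^2.$$
Integrate this inequality against the product of $\min\{\mathbb P,\mathbb P'\}$ and the smaller of the two densities of $y_1$, over the interval in (C.3). The two conditional excess risks then sum to at least $c\,ns\lambda^2/\sigma^4$.

Finally, average over $\theta$, over $\mathcal I$, and over the types and indices. Each event on which we conditioned has probability at least $c$. This proves (C.1), and hence Theorem 4. ∎
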